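# Balancing Task Difficulty under Every Transformation at the Cost of One

Claude

*Autonomous unpublished manuscript*

## Abstract

Easy and hard tasks can be balanced by passing every task loss through a common convex increasing function, as in the Balanced Multi-Task Learning (BMTL) framework of Liang and Zhang. The right function is rarely known before the data are seen. We determine the statistical price of choosing it afterwards, for smooth convex losses in arbitrary dimension. We first show that the BMTL estimator can overfit through this choice: its error can be of order $n^{-2/5}$ whatever its ridge coefficient, where $n$ is the number of examples per task. We then give a learner that, from $O(\varepsilon^{-2}\ln m)$ examples for each of $m$ tasks, returns an $\varepsilon$-optimal model for every convex increasing transformation simultaneously. This order is already necessary for one exponential transformation in dimension one. Both convexity and the use of a common function matter: a single non-convex transformation, or the family of all task weightings, requires $\Omega(\varepsilon^{-3})$ examples per task.

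## 1. Introduction

Multi-task learning trains one model for several tasks, and the tasks are seldom equally difficult. A method must therefore decide how much loss on an easy task it will trade for a gain on a hard one.

Many methods make this trade through task weights (Kendall et al., 2018; Sener & Koltun, 2018) or through the worst task (Mehta et al., 2012). Liang and Zhang (2020) instead minimize $\sum_i h(L_i)$, where $L_i$ is the training loss of task $i$. They argue that $h$ should be convex and increasing, analyze $h(t)=e^{t/T}$, and leave other choices, such as polynomials, to future work.

In practice one tries several transformations on the same data and keeps the preferred one. A guarantee for this procedure must hold for all transformations at once. Existing tools provide such guarantees at a price. Uniform convergence pays for the dimension of the model, while a union bound over transformations raises the sample size from order $\varepsilon^{-2}$ to order $\varepsilon^{-5/2}$.

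In this paper we show that neither price is necessary. We propose Chained BMTL (CBMTL), which approximates the objective at successively finer resolutions and uses the coarse solutions to control the noise in the fine ones. Its sample complexity for the whole family of transformations is $O(\varepsilon^{-2}\ln m)$, which is optimal and depends on neither the dimension nor the steepness of $h$. The same bound covers all symmetric convex monotone objectives. We also prove lower bounds for the original estimator and for objectives that lack convexity or symmetry.

## 2. Preliminaries

There are $m\ge2$ tasks, and the vector $\theta$ of all model parameters lies in the Euclidean unit ball $B\subset\mathbb R^d$. A tuple $z$ contains one example of each task, and we observe $n$ independent copies of it. Examples within a tuple may be dependent, so separate datasets and shared inputs are both covered.

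Task $i$ has loss $\ell_i(\theta;z)$ with gradient $g_i(\theta;z)$. Throughout, we assume that:

- $\ell_i(\cdot;z)$ is convex on $\mathbb R^d$ and has a $1$-Lipschitz gradient;
- $0\le\ell_i\le1$ and $\|g_i\|\le1$ on $B$.

The training loss is $L_i(\theta)$, the expected loss is $R_i(\theta)$, and $R=(R_1,\dots,R_m)$. We write $\Delta$ for the probability simplex in $\mathbb R^m$. The letters $c,C$ denote positive universal constants whose values may change, and $\varepsilon,\delta\in(0,1)$.

### 2.1 The Transformation Approach

With a ridge regularizer, the BMTL estimator solves
$$\min_{\theta\in B}\ \sum_{i=1}^m h(L_i(\theta))+\frac\mu2\|\theta\|^2. \tag{1}$$

**Definition 1.** A *transformation* is a convex nondecreasing function $h:\mathbb R\to\mathbb R$ that is strictly increasing on $[0,\infty)$. A model $\theta\in B$ is *$\varepsilon$-optimal for $h$* if
$$\sum_{i=1}^m h\big(R_i(\theta)-\varepsilon\big)\le\min_{\theta'\in B}\sum_{i=1}^m h\big(R_i(\theta')\big). \tag{2}$$

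Every function admitted by Liang and Zhang becomes a transformation when extended by a constant to negative arguments. Condition (2) measures error in units of loss, so it is unaffected by rescaling $h$.

If $h$ is $\nu$-Lipschitz on $[-\varepsilon,1]$, then (2) bounds the excess of $\frac1m\sum_ih(R_i)$ by $\nu\varepsilon$. For $h(t)=e^{t/T}$, it says that the soft maximum $T\ln\sum_ie^{R_i/T}$ is within $\varepsilon$ of its minimum.

### 2.2 The Uniform Convergence Approach

If training losses approximate expected losses for all models, then all objectives can be treated together. Súkeník and Lampert (2022) prove this for Lipschitz scalarizations. Their theorem is the closest earlier statement to ours.

For general convex losses, however, uniform convergence needs a sample size that grows with $d$ (Shalev-Shwartz et al., 2009). The growth is linear, even for smooth losses (Feldman, 2016).

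The Rademacher bound of Liang and Zhang is of this type too. It concerns one exponential and contains the factor $e^{1/T}/T$. For linear models it has a term of order $m^{-1/2}$ that does not vanish as $n$ grows.

### 2.3 The Stochastic Approximation Approach

For one objective fixed in advance, stochastic mirror descent on a saddle-point formulation needs $O(\varepsilon^{-2}\ln(m/\delta))$ tuples in any dimension (Nemirovski et al., 2009). Soma et al. (2022) refine this approach for worst-group and related objectives.

The possible optima of all transformations can be covered by $\exp(O(\varepsilon^{-1/2}\ln m))$ such problems, as the proof of Corollary 1 shows. A union bound therefore gives $O(\varepsilon^{-5/2}\ln m)$ tuples at constant confidence. We know of no better dimension-free bound in the literature.

## 3. Chained Balanced Multi-Task Learning

We first examine the estimator (1), and then present the new learner and its guarantees.

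### 3.1 Analysis on Existing Studies

The estimator (1) really can lose as much as the union bound does.[^1]

[^1]: Proofs are given in the appendix.

**Theorem 1.** *For every sufficiently large $n$, there is an instance with $m=O(n^{2/5})$ and $d=O(n^{1/5})$ on which the following holds with probability at least $3/4$. There is a transformation $h$ such that, for every $\mu\ge0$, no solution of problem (1) is $cn^{-2/5}$-optimal for $h$.*

The reason is that small changes in $h$ can steer the solution to any of exponentially many models. One of these has a misleadingly low training loss.

### 3.2 The CBMTL Framework

It is convenient to work with more general objectives.

**Definition 2.** A *criterion* is a convex, coordinatewise nondecreasing function $F:\mathbb R^m\to\mathbb R$ satisfying $F(r+t\mathbf 1)=F(r)+t$. We write $\mathrm{opt}(F)=\min_{\theta\in B}F(R(\theta))$.

A criterion is $1$-Lipschitz in the maximum norm. By convex duality,
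$$F(r)=\max_{w\in\Delta}\{\langle w,r\rangle-F^*(w)\},$$
where $F^*$ is its conjugate. A transformation $h$ and a level $u\in[0,1]$ define the criterion
$$F_{h,u}(r)=\min\Big\{t:\ \sum_ih(r_i-t)\le m\,h(u)\Big\}, \tag{3}$$
which is a shortfall risk in the sense of Föllmer and Schied (2002).

Let $\sigma_j=2^{-j}$ and $J=\lceil\log_2(1/\varepsilon)\rceil$. A *rounding scheme* for a family $\mathcal F$ of criteria consists of finite, data-independent sets of criteria $\mathcal N_1,\dots,\mathcal N_J$. To each $F\in\mathcal F$ it assigns $F_j\in\mathcal N_j$ with $|F-F_j|\le\sigma_j/8$ on $[0,1]^m$. Its complexity is
$$\Gamma=\sum_{j=1}^J\sqrt{\sigma_j\ln|\mathcal N_j|}.$$

Given $F$, CBMTL sets $x_0=0$ and runs stages $j=1,\dots,J$. The parameters of stage $j$ are
$$K_l=\sum_{k=1}^l\ln|\mathcal N_k|+\ln\frac m\delta+l+J-j+3\qquad(0\le l\le j),$$
$$N=\Big\lceil\frac{C_0}{\sigma_j^2}\Big(\sum_{l=0}^{j-1}\sqrt{\sigma_lK_{l+1}}\Big)^2\Big\rceil,\qquad p_l=\sqrt{\frac{K_{l+1}}{\sigma_lN}},\qquad P=\sum_{l=0}^{j-1}p_l,$$
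where $C_0\ge1$ is a universal constant. Each stage has its own two batches of $N$ tuples. The same batches are reused for every $F$. A stage has three steps.

**Estimate a tangent.** Put $y=x_{j-1}$ and
$$a_i(\theta;z)=\ell_i(y;z)+\langle g_i(y;z),\theta-y\rangle.$$
Let $\hat a_i$ be the mean of $a_i$ over the first batch. Define the surrogate loss $\tilde\ell_i=\ell_i-a_i+\hat a_i$.

**Balance the surrogate losses.** Let $z_1,\dots,z_N$ be the second batch. Start from $\theta_1=0$ and $S_0=0$, and iterate
$$\begin{aligned}
w_t&=\arg\max_{w\in\Delta}\big\{\langle w,S_{t-1}\rangle-tF_j^*(w)-\mathrm{KL}(w)/\eta\big\},\\
\theta_{t+1}&=\Pi_B\Big(\theta_t-\frac1{3\sqrt N}\sum_iw_{t,i}\nabla\tilde\ell_i(\theta_t;z_t)\Big),\\
S_t&=S_{t-1}+\tilde\ell(\theta_t;z_t).
\end{aligned}$$
Here $\mathrm{KL}(w)$ is the divergence from uniform weights, $\eta=\sqrt{2\ln m/(9N)}$, and $\Pi_B$ is the projection onto $B$.

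**Average with the coarser models.** Output the model and value estimate
$$x_j=\frac{1-P}{N}\sum_{t=1}^N\theta_t+\sum_{l=0}^{j-1}p_lx_l,\qquad v_j=F_j(S_N/N). \tag{4}$$

The last step is the key one. The model $x_l$ depends on $F$ only through $F_1,\dots,F_l$, so coarse models have few possible values. The tangent estimate for a task can then be poor only if that task's gradients vary greatly along the chain $x_0,x_1,\dots$. But in that case, averaging the chain lowers the expected loss of the same task. The coefficients $p_l$ make this gain pay for the estimation error, task by task.

### 3.3 Relation to Existing Studies

The surrogate loss is the control variate of SVRG (Johnson & Zhang, 2013), used with fresh batches as in Frostig et al. (2015). Carmon et al. (2023) use the split into a tangent and a nonnegative remainder to analyze single-task empirical risk minimization. The weight update is regularized dual averaging (Xiao, 2010), and the use of successive nets is chaining (Dudley, 1967). The hard instances in Theorems 1 and 5 borrow Feldman's (2016) idea of attaching independent noise to each word of a code.

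What we add is chaining over objectives in place of models, together with the cancellation produced by (4). The cancellation is needed because a steep $h$ can be dominated by a single task. Controlling the estimation error on average over tasks would not suffice.

### 3.4 Generalization Bound

**Theorem 2.** *For every family $\mathcal F$ with a rounding scheme of complexity $\Gamma$, CBMTL uses at most*
$$C\,\frac{\Gamma^2+\ln(m/\delta)}{\varepsilon^2}$$
*tuples. With probability at least $1-\delta$, simultaneously for all $F\in\mathcal F$, its outputs satisfy*
$$F(R(x_J))\le\mathrm{opt}(F)+\varepsilon\quad\text{and}\quad|v_J-\mathrm{opt}(F)|\le\varepsilon.$$

**Remark 1.** A union bound would have $\ln|\mathcal N_J|$ in place of $\Gamma^2$. Theorem 2 discounts the entropy at resolution $\sigma$ by a factor $\sigma$. Entropy of order $\sigma^{-p}\ln m$ therefore costs only a constant factor for any fixed $p<1$.

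The criteria (3) fall below this threshold, which gives our main result.

**Theorem 3.** *There is a learner that uses $n\le C\varepsilon^{-2}\ln(m/\delta)$ examples per task and returns a map $h\mapsto\theta_h$ with the following property. With probability at least $1-\delta$, the model $\theta_h$ is $\varepsilon$-optimal for $h$ simultaneously for all transformations $h$.*

In particular, $h$ may depend on the data in any way. Computing $\theta_h$ takes $O(\ln(m/\varepsilon))$ passes over the data. Each update needs two gradients per task and one explicit convex program over $\Delta$. The sets $\mathcal N_j$ are never enumerated.

Without a claim on running time, the result extends beyond sums.

**Corollary 1.** *With the same order of sample size, a learner can return models $\theta_\Psi$ such that, with probability at least $1-\delta$,*
$$\Psi(R(\theta_\Psi)-\varepsilon\mathbf 1)\le\min_{\theta\in B}\Psi(R(\theta))$$
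*for all permutation-invariant, convex, nondecreasing $\Psi:\mathbb R^m\to\mathbb R$.*

This includes the direct sum, the maximum, the mean of the $k$ worst tasks, and every symmetric norm of the losses.

### 3.5 Necessary Conditions

At constant confidence, the sample size in Theorem 3 cannot be reduced even for one known transformation.

**Theorem 4.** *Let $m\ge100$, $\varepsilon\le1/20$, $d=1$, and $h(t)=e^{t/T}$ with $T=\varepsilon/\ln m$. A learner that is $\varepsilon$-optimal for $h$ with probability at least $3/4$ on every instance needs $n\ge c\varepsilon^{-2}\ln m$.*

We next drop convexity or symmetry.

**Theorem 5.** *Let $\varepsilon\le1/2000$, let $q$ be an integer with $5\le q\le(400\varepsilon)^{-2}$, and put $d=q$ and $m=2q+1$. Achieving any one of the following with probability at least $3/4$ on every instance requires $n\ge cq/\varepsilon$:*

1. *condition (2) for a certain smooth, strictly increasing, non-convex $h$ that is known in advance;*
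2. *excess at most $\varepsilon$ for all weighted sums $\langle w,R\rangle$, $w\in\Delta$;*
3. *excess at most $\varepsilon$ for all members of a certain family of criteria with $\Gamma^2\le C\varepsilon q$.*

For the largest $q$, the first two parts give $\Omega(\varepsilon^{-3})$. On the same instances, all convex transformations together need only $O(\varepsilon^{-2}\ln(1/\varepsilon))$ examples. The third part shows that the term $\Gamma^2/\varepsilon^2$ in Theorem 2 cannot be improved in general.

## 4. Conclusion

For smooth convex losses, a balancing transformation can be chosen after seeing the data with no increase in the order of the sample complexity. The original BMTL estimator does not have this property, but a chained version does. The result gives a statistical reason for applying one common convex function to all tasks. We have not determined whether it extends to nonsmooth convex losses, and it makes no claim about non-convex networks.

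## Appendix

We use five standard facts.

**(F1)** A convex function $f$ on $\mathbb R^d$ with a $1$-Lipschitz gradient satisfies
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2$$
(Nesterov, 2004, Theorem 2.1.5).

**(F2)** Let $Y$ be a random vector in a Hilbert space with $\|Y\|\le b$. With probability at least $1-2e^{-K}$, the mean of $N$ independent copies is within $\sqrt{2K\,\mathbb E\|Y\|^2/N}+2bK/N$ of $\mathbb EY$ (Pinelis, 1994).

**(F3)** Let $X_t\le2$ be martingale differences and $0<\gamma\le1/2$. With probability at least $1-e^{-K}$,
$$\sum_tX_t\le\gamma\sum_t\mathbb E_{t-1}X_t^2+K/\gamma.$$
This follows from $e^x\le1+x+x^2$ for $x\le1$ and Markov's inequality.

**(F4)** There is $V\subset\{\pm1\}^q$ with $|V|\ge e^{q/8}$ and $\langle v,v'\rangle\le q/2$ for distinct $v,v'\in V$. To see this, choose words greedily. By Hoeffding's inequality, each choice excludes at most a fraction $e^{-q/8}$ of the cube.

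**(F5)** For a closed convex set $\mathcal K$, the function $\frac12\mathrm{dist}(x,\mathcal K)^2$ is convex with the $1$-Lipschitz gradient $x-\Pi_{\mathcal K}x$. If $0\in\mathcal K$, then $\frac12+\frac12\mathrm{dist}(x,\mathcal K)^2$ satisfies our assumptions on losses.

### Lemma 1 and Its Proof

**Lemma 1.** *In stage $j$, for every $\theta\in B$,*
$$v_j\le\frac1N\sum_{t=1}^N\big[\langle w_t,\tilde\ell(\theta;z_t)\rangle-F_j^*(w_t)\big]+8\sqrt{\frac{\ln m}{N}}.$$

**Proof.** On $B$ we have $\ell_i-a_i\in[0,2]$ and $a_i\in[-2,1]$. Hence $|\tilde\ell_i|\le3$. Also, $\tilde\ell_i$ is convex with gradient norm at most $3$.

Write $r_t=\tilde\ell(\theta_t;z_t)$, and let $H_t$ be the function maximized by $w_t$. Put $M_0=0$ and $M_t=\max_w\{H_t(w)+\langle w,r_t\rangle\}$. Since $\mathrm{KL}$ is $1$-strongly convex in the $\ell_1$ norm,
$$M_t\le H_t(w_t)+\langle w_t,r_t\rangle+\tfrac92\eta\le M_{t-1}+\langle w_t,r_t\rangle-F_j^*(w_t)+\tfrac92\eta.$$
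Moreover, $M_N\ge Nv_j-(\ln m)/\eta$. Summing over $t$ gives
$$Nv_j\le\sum_t[\langle w_t,r_t\rangle-F_j^*(w_t)]+3\sqrt{2N\ln m}.$$

Let $\lambda=1/(3\sqrt N)$. Convexity and the projection step give
$$\langle w_t,r_t-\tilde\ell(\theta;z_t)\rangle\le\frac{\|\theta_t-\theta\|^2-\|\theta_{t+1}-\theta\|^2}{2\lambda}+\frac{9\lambda}2.$$
The right sides sum to at most $3\sqrt N$. Finally, $3+3\sqrt{2\ln m}\le8\sqrt{\ln m}$ for $m\ge2$. $\square$

### Lemma 2 and Its Proof

**Lemma 2.** *Let $\tau\le1/8$ be a power of two. There is a set of at most $\exp(C\tau^{-7/8}\ln m)$ criteria that approximates every $F_{h,u}$ within $7\tau$ on $[0,1]^m$. The approximation is computed from $O(1/\tau)$ values of $h$ and its right derivative.*

**Proof.** Put
$$\varphi(t)=\frac{h(u+t)-h(u)}{h(u+\tau)-h(u)},\qquad G_\varphi(r)=\min\Big\{t:\sum_i\varphi(r_i-t)\le0\Big\}.$$
Then $F_{h,u}=G_\varphi-u$. Rounding the subtracted constant $u$ to a multiple of $\tau$ costs at most $\tau$, so it suffices to approximate $G_\varphi$ within $6\tau$.

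We have $\varphi(0)=0$ and $\varphi(\tau)=1$. By convexity, $\varphi(t)\ge t/\tau$ for $t\le0$. Let $s$ be the right derivative of $\varphi$, and let $\Lambda=\ln(m/\tau)$.

*Construction.* The grid consists of the multiples $t$ of $\tau$ in $[-2,1]$ with $\varphi(t+\tau)\le m/\tau$. On the grid, $|\varphi|\le m/\tau$ and $s\le(m+2)/\tau^2$. Label a grid point by
$$\Big(\lfloor t/\sqrt\tau\rfloor,\ \big\lfloor\log_{1+\sqrt\tau}(1+ms(t))\big\rfloor\Big).$$
Both coordinates are nondecreasing, so at most $C\Lambda/\sqrt\tau$ labels occur. The *nodes* are $0$ and the first and last grid points with each label. Their number is at most
$$C\min\{\Lambda\tau^{-1/2},\tau^{-1}\}\le C\sqrt\Lambda\,\tau^{-3/4}.$$

At each node, round $\varphi$ upward to the set $\{0\}\cup\{\pm(1+\tau)^k/m:k=0,1,\dots\}$. Let $\psi$ be the lower convex envelope of the rounded points, extended by a constant on the left and by $+\infty$ on the right. It is convex and nondecreasing, with $\psi\ge\varphi$ and $\psi(0)=0$. Thus $G_\psi$ is a criterion and $G_\psi\ge G_\varphi$.

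Each rounded point has at most $C\Lambda/\tau^2$ possible positions. The logarithm of the number of possible $\psi$ is therefore at most
$$C\sqrt\Lambda\,\tau^{-3/4}\ln(C\Lambda/\tau)\le C\tau^{-7/8}\ln m.$$

*Pointwise error.* Let $\chi$ interpolate $\varphi$ linearly between the nodes, and let $x$ lie between consecutive nodes $t'<t''$. If they are adjacent grid points, then $\chi(x)\le\varphi(x+\tau)$. Otherwise they have the same label, and
$$\chi(x)-\varphi(x)\le(s(t'')-s(t'))(t''-t')\le\tau(s(t')+1/m).$$
In both cases $\chi(x)\le\varphi(x+\tau)+1/m$.

Since $\varphi$ does not change sign between nodes, $\psi\le\chi+\tau|\chi|+1/m$. Define $\Phi=\varphi+\tau|\varphi|$, which is convex and nondecreasing. From $-2$ to the last node we obtain
$$\psi(x)\le\Phi(x+\tau)+3/m. \tag{5}$$
We also have
$$\Phi(x-2\tau)\le(1-\tau)\varphi(x)\qquad(x\le1). \tag{6}$$
For $x\le2\tau$, this follows from monotonicity. For $x>2\tau$, it follows from the convexity bound $\varphi(x-2\tau)\le(1-2\tau)\varphi(x)$.

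*Error of the criterion.* For $r\in[0,1]^m$, put $x_i=r_i-G_\varphi(r)\in[-1,1]$. Since $\sum_i\varphi(x_i)\le0$ and every term is at least $-1/\tau$, we have $\varphi(x_i)\le m/\tau$. Hence (5) applies at each $x_i-6\tau$.

If $\max_ix_i\le5\tau$, every $\psi(x_i-6\tau)$ is nonpositive. Otherwise, start from $\sum_i\Phi(x_i-2\tau)\le0$, which follows from (6). A further shift by $3\tau$ lowers the largest term by at least $\Phi(3\tau)-\Phi(0)\ge3$. By (5), $\sum_i\psi(x_i-6\tau)\le0$. In both cases $G_\psi(r)\le G_\varphi(r)+6\tau$. $\square$

### Proof for Theorem 1

**Proof.** Let
$$k=\lceil n^{1/5}\rceil,\qquad\alpha=\frac1{5\sqrt k},\qquad\kappa=\frac\alpha4,\qquad N=40k.$$
Write $\theta=(\theta',\theta'')\in\mathbb R^k\times\mathbb R^k$. Scale the code in (F4) to $V\subset\{\pm\alpha\}^k$, so that $\|v\|=1/5$.

*The instance.* For $1\le i\le2k$, put $b_i=\frac14+\frac i{10k}$. Take $N$ copies of each of the deterministic losses
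$$b_i+\kappa\theta_i\qquad\text{and}\qquad\frac18-\frac{2k+i-1/2}{2k}\,\kappa\theta_i. \tag{7}$$
On $B$ they lie in $[0,1/2]$ and $[0,1/4]$, respectively.

An example of one further task consists of independent fair bits $(z_v)_{v\in V}$. Its loss is $\ell_0=\frac12+\frac12\mathrm{dist}(\theta',\mathcal K_z)^2$, where
$$\mathcal K_z=\{x:\langle v,x\rangle\le\|v\|^2/2\text{ whenever }z_v=1\}.$$
The projection of $v$ onto $\mathcal K_z$ is $v$ if $z_v=0$ and $v/2$ otherwise. At $\theta'=v$, the loss is therefore $\frac12+z_v/200$ and its gradient is $z_vv/2$.

*The transformation.* The sample means $\bar z_v$ are independent. Binomial tails are asymptotic to normal tails at $o(n^{1/6})$ standard deviations (Feller, 1968, §VII.6). Applying this at $\sqrt k/4$ standard deviations gives, for large $n$,
$$\Pr\big(\bar z_v\le\tfrac12-\tfrac18\sqrt{k/n}\big)\ge e^{-k/16}.$$
Since $|V|\ge e^{k/8}$, some $v$ satisfies this event with probability tending to one. Fix such a $v$. Put $u=(v,4\alpha\mathbf 1)\in B$ and $b=\frac12+\bar z_v/200$, and define
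$$h(t)=2kt+\sum_{i=1}^{2k}(t-b_i-\kappa u_i)_++M(t-b)_+,$$
where $M$ will be large.

Let $f_i(\theta_i)$ be the sum of $h$ over the two losses in (7). It is convex, and on $[-5\alpha,5\alpha]$ it equals $\min f_i+\frac\kappa2|\theta_i-u_i|$. Put $I=N\sum_i\min f_i+h(1/2)$. The model $(0,4\alpha\mathbf 1)$ has population objective $I+N/200$, which does not depend on $M$. Finally, set
$$\varepsilon=\min\Big\{\frac1{5000k^2},\frac{\sqrt{k/n}}{2000}\Big\}\ge cn^{-2/5}.$$

*The case $\mu\le N\kappa/(4\alpha)$.* Minimize (1) first over all of $\mathbb R^{2k}$, where it separates in $\theta'$ and $\theta''$. At $\theta'=v$, task $0$ and the regularizer together have a subgradient whose coordinates have magnitude at most $2k\alpha+\mu\alpha<N\kappa/2$. So every minimizer has $\theta'=v$. It also has $\theta''\in[0,4\alpha]^k$, and therefore lies in $B$.

Thus every solution of (1) has $R_0-b\ge\sqrt{k/n}/1600>\varepsilon$. For large $M$, it violates (2).

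*The case $\mu>N\kappa/(4\alpha)$.* For $i>k$, the objective strictly increases in $\theta_i$ beyond $2\alpha$. Every solution therefore has $\theta_i\le2\alpha$ for these coordinates, and
$$N\sum_if_i(\theta_i)+h(1/2)\ge I+N/100.$$
We have $R_0\ge1/2$, and the slope of $h$ below $1/2$ is at most $4k$. The left side of (2) is consequently at least
$$I+N/100-(4kN+1)4k\varepsilon>I+N/200.$$
Again (2) fails. $\square$

### Proof for Theorem 2

**Proof.** *Sample size.* By subadditivity of the square root and geometric summation, stage $j$ has
$$N\le C4^j\big(\Gamma^2+\ln(m/\delta)+J-j+1\big).$$
Summing over $j$ gives the stated total.

*Notation.* Fix a stage $j$ and put $\xi=\sum_{l<j}p_l\sigma_l$. The choice of $N$ gives $\xi\le\sigma_j/\sqrt{C_0}$ and $P\le\xi/\sigma_{j-1}\le1/2$. The constants $C$ below do not depend on $C_0$. Define
$$D_i(x,x')=\big(\mathbb E\|g_i(x;z)-g_i(x';z)\|^2\big)^{1/2},\qquad W_i(x)=\sum_{l<j}p_lD_i(x_l,x)^2.$$
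Each $D_i$ satisfies the triangle inequality. For any convex combination $\bar y=\sum_k\alpha_ky_k$, averaging (F1) gives
$$R_i(\bar y)+\tfrac12\sum_k\alpha_kD_i(y_k,\bar y)^2\le\sum_k\alpha_kR_i(y_k). \tag{8}$$

Call an element of $\mathcal N_1\times\dots\times\mathcal N_l$ a *path of length $l$*. Condition on the data of the earlier stages. Then each $x_l$ with $l<j$ is a fixed function of a path of length $l$.

*Step 1: the tangent error.* Represent the tangent at $x\in B$ by its intercept and slope:
$$Y_i(x;z)=\big(\ell_i(x;z)-\langle g_i(x;z),x\rangle,\ g_i(x;z)\big).$$
Comparing the tangents at $x$ and $x'$ at both points shows that their intercepts differ by at most $\|g_i(x;z)-g_i(x';z)\|$. Thus
$$\|Y_i(x;z)-Y_i(x';z)\|\le\sqrt2\,\|g_i(x;z)-g_i(x';z)\|\le2\sqrt2,$$
and $\|Y_i(0;z)\|\le\sqrt2$.

On the first batch, apply (F2) to $Y_i(0)$ with $K=K_0$. For each $1\le l<j$ and each path of length $l$, apply it to $Y_i(x_l)-Y_i(x_{l-1})$ with $K=K_l$. On these events, telescoping bounds $e_i=\sup_{\theta\in B}|\hat a_i(\theta)-\mathbb Ea_i(\theta;z)|$ by
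$$e_i\le C\Big(\sqrt{\frac{K_0}N}+\sum_{l=0}^{j-1}\frac{K_l}N+\sum_{l=1}^{j-1}D_i(x_l,x_{l-1})\sqrt{\frac{K_l}N}\Big).$$

The numbers $K_l$ increase, and $K_{l+1}/N=p_l^2\sigma_l$. So the first two terms in parentheses are each at most $\xi$. For any $x\in B$, the triangle inequality bounds the third by $2\sum_{l<j}p_l\sqrt{\sigma_l}\,D_i(x_l,x)$. The arithmetic–geometric mean inequality now yields
$$e_i\le\tfrac18W_i(x)+C\xi\qquad\text{for all }x\in B. \tag{9}$$

*Step 2: the remainder.* Let $b_i=\ell_i-a_i\in[0,2]$ and $\bar b_i(\theta)=\mathbb Eb_i(\theta;z)$. Convexity gives
$$b_i(\theta;z)\le\langle g_i(\theta;z)-g_i(y;z),\theta-y\rangle,$$
so $\mathbb Eb_i(\theta;z)^2\le4D_i(\theta,y)^2$.

Fix a minimizer $\theta^*$ of $F_j\circ R$, and put
$$\theta^\circ=(1-P)\theta^*+\sum_{l<j}p_lx_l.$$
For each path of length $j$, this point is fixed, and $\theta_t,w_t$ are determined before $z_t$ is drawn. Apply (F3) with $\gamma=p_{j-1}/64$ and $K=K_j$, noting that $K_j/(\gamma N)\le64\xi$. We obtain
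$$\frac1N\sum_t[\bar b_i(\theta_t)-b_i(\theta_t;z_t)]\le\frac{p_{j-1}}{16N}\sum_tD_i(\theta_t,y)^2+64\xi \tag{10}$$
for every $i$. Using Jensen's inequality for the conditional variance, we also obtain
$$\frac1N\sum_t\langle w_t,b(\theta^\circ;z_t)-\bar b(\theta^\circ)\rangle\le\frac{p_{j-1}}{16N}\sum_{t,i}w_{t,i}D_i(\theta^\circ,y)^2+64\xi. \tag{11}$$

Over all stages, tasks and paths, the failure probability of Steps 1 and 2 is at most
$$\sum_{j=1}^J\sum_{l=0}^j2\delta e^{-l-(J-j)-3}\le\delta.$$
We work on the complementary event, which does not depend on $F$.

*Step 3: induction.* We claim that $F(R(x_l))\le\mathrm{opt}(F)+\sigma_l$ for every $l$. This holds for $l=0$ because losses lie in $[0,1]$. Assume it for $l<j$, and put $o=\mathrm{opt}(F_j)$. The rounding guarantee gives
$$F_j(R(x_l))\le o+2\sigma_l\qquad(l<j). \tag{12}$$

We first bound the value estimate. Put $r^\circ=(1-P)R(\theta^*)+\sum_{l<j}p_lR(x_l)$. Since $\tilde\ell_i=b_i+\hat a_i$, inequalities (9) and (11) give
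$$\begin{aligned}
\frac1N\sum_t\langle w_t,\tilde\ell(\theta^\circ;z_t)\rangle
&\le\frac1N\sum_{t,i}w_{t,i}\big[R_i(\theta^\circ)+\tfrac14W_i(\theta^\circ)\big]+C\xi\\
&\le\frac1N\sum_t\langle w_t,r^\circ\rangle+C\xi,
\end{aligned}$$
where the second line uses (8). By convexity and (12),
$$\langle w_t,r^\circ\rangle-F_j^*(w_t)\le F_j(r^\circ)\le o+2\xi.$$
As $\sqrt{(\ln m)/N}\le p_0\le\xi$, Lemma 1 gives
$$v_j\le o+C\xi. \tag{13}$$

We next bound the losses of the output. Put
$$Q_i=\frac{1-P}N\sum_tD_i(\theta_t,x_j)^2+W_i(x_j).$$
Since $p_{j-1}\le1-P$, the triangle inequality bounds the first term on the right of (10) by $Q_i/8$. Using (9) at $x=x_j$, we get
$$\frac1N\sum_tR_i(\theta_t)\le\frac{S_{N,i}}N+\frac{Q_i}4+C\xi.$$
Applied to the average (4), inequality (8) gains $Q_i/2$, which absorbs the term $Q_i/4$. Hence, for every task,
$$R_i(x_j)\le(1-P)\frac{S_{N,i}}N+\sum_{l<j}p_lR_i(x_l)+C\xi.$$
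Applying $F_j$ and using (12),
$$0\le F_j(R(x_j))-o\le(1-P)(v_j-o)+C\xi. \tag{14}$$

Together, (13) and (14) bound both $|v_j-o|$ and $F_j(R(x_j))-o$ by $C\xi$. Replacing $F_j$ by $F$ costs at most $\sigma_j/4$. Choose $C_0$ so large that $C\xi\le\sigma_j/2$. This completes the induction and gives $|v_j-\mathrm{opt}(F)|\le\sigma_j$. The theorem follows because $\sigma_J\le\varepsilon$. $\square$

### Proof for Theorem 3

**Proof.** Lemma 2 with $\tau=\sigma_j/64$ gives a rounding scheme for the criteria $F_{h,u}$ with
$$\Gamma\le C\sqrt{\ln m}\sum_{j\ge1}2^{-j/16}\le C\sqrt{\ln m}.$$
Apply Theorem 2 with accuracy $\varepsilon'=\varepsilon/4$, and work on its event. Fix $h$, and denote the outputs for $F_{h,u}$ by $\theta_u,v_u$.

Let $\zeta=1/\lceil m/\varepsilon'\rceil$. Call a level $u\in\{0,\zeta,\dots,1\}$ *accepted* if $v_u\le\varepsilon'$. Then:

- Level $1$ is accepted, since $\mathrm{opt}(F_{h,1})\le0$.
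- An accepted level satisfies $F_{h,u}(R(\theta_u))\le3\varepsilon'$.
- A rejected level has $\mathrm{opt}(F_{h,u})>0$, so $\min_\theta\sum_ih(R_i(\theta))>mh(u)$.

Bisection finds an accepted $u$ such that $u=0$ or $u-\zeta$ is rejected. Output $\theta_h=\theta_u$. Put $u_-=\max\{u-\zeta,0\}$ and $r=R(\theta_h)-3\varepsilon'\mathbf 1$. Then
$$\sum_ih(r_i)\le mh(u_-+\zeta),\qquad mh(u_-)\le\min_\theta\sum_ih(R_i(\theta)).$$

Since $m\zeta\le\varepsilon'$, it remains to show that $\sum_ih(r_i-m\zeta)\le mh(u_-)$. This is clear if $\max_ir_i\le u_-+m\zeta$. Otherwise, by convexity, the shift lowers the largest term by at least
$$h(u_-+m\zeta)-h(u_-)\ge m\big(h(u_-+\zeta)-h(u_-)\big),$$
which suffices. $\square$

### Proof for Corollary 1

**Proof.** Let $A_k(r)$ be the mean of the $k$ largest entries of $r$. For $a\in[0,1]^m$, define the criterion
$$F_a(r)=\max_{1\le k\le m}\{A_k(r)-A_k(a)\}.$$

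Interpolate $k\mapsto kA_k(a)$ linearly, and extend it by a constant beyond $m$. On a dyadic range $[2^p,2^{p+1}]$, divide both argument and value by $2^p$. This gives a concave $1$-Lipschitz function from $[1,2]$ to $[0,2]$. Such functions have uniform $\sigma$-nets of logarithmic size $C\sigma^{-1/2}$ (Bronshtein, 1976).

There are $\lceil\log_2m\rceil$ ranges. Hence the criteria $F_a$ have a rounding scheme with $\ln|\mathcal N_j|\le C\sigma_j^{-1/2}\ln m$, and so $\Gamma^2\le C\ln m$.

Apply Theorem 2 with accuracy $\varepsilon'=\varepsilon/4$, obtaining $\theta_a,v_a$. Given $\Psi$, choose $a$ to minimize $\Psi(a)$ among the points of $[0,1]^m\cap\varepsilon'\mathbb Z^m$ with $v_a\le2\varepsilon'$. Rounding any $R(\theta)$ downward gives such a point. Therefore $\Psi(a)\le\min_\theta\Psi(R(\theta))$.

Also $F_a(R(\theta_a))\le4\varepsilon'$, so $A_k(R(\theta_a)-\varepsilon\mathbf 1)\le A_k(a)$ for every $k$. Symmetric convex nondecreasing functions preserve this order, known as weak majorization (Marshall et al., 2011, Chapter 3). Hence $\Psi(R(\theta_a)-\varepsilon\mathbf 1)\le\Psi(a)$. $\square$

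### Proof for Theorem 4

**Proof.** We use the standard argument of hiding one biased coin. Split the tasks into two groups of size at least $\lfloor m/2\rfloor$, with losses
$$\frac{1+\theta}4+\frac{z_i}2\qquad\text{and}\qquad\frac{1-\theta}4+\frac{z_i}2,$$
respectively. The $z_i$ are independent fair bits, except that one has mean $1/2+\beta$, where $\beta=10\varepsilon$.

The least possible maximum expected loss is $1/2+\beta/4$. The optimal $\theta$ is negative if the biased task is in the first group and positive otherwise. Any $\theta$ without the correct sign has maximum expected loss at least $1/2+\beta/2$.

Since $T\ln m=\varepsilon$, an $\varepsilon$-optimal model has maximum expected loss within $2\varepsilon<\beta/4$ of the optimum. Its sign therefore identifies the group.

Choose the biased task uniformly within either group. The $\chi^2$-divergence of the resulting sample law from the law of fair bits is at most $(1+4\beta^2)^n/\lfloor m/2\rfloor$. For $n\le(\ln m)/(800\varepsilon^2)$, this is at most $\sqrt m/\lfloor m/2\rfloor<1/4$. The laws for the two groups then have total variation distance below $1/2$. No test identifies the group with probability $3/4$ under both. $\square$

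### Proof for Theorem 5

**Proof.** *The instance.* Scale the code in (F4) to unit vectors $V\subset\{\pm q^{-1/2}\}^q$. Put $\kappa=100\varepsilon\sqrt q\le1/4$ and $\rho=1000\varepsilon\le1/2$. There are $2q$ deterministic tasks with losses $1/4\pm\kappa\theta_i$.

Choose $v^*\in V$ uniformly. An example of the remaining task is a random set $Z\subset V\setminus\{v^*\}$ containing each of these words independently with probability $\rho$. Its loss is
$$\ell_0(\theta;Z)=\tfrac12+\tfrac12\mathrm{dist}\big(\theta,\mathrm{conv}(\{0\}\cup(V\setminus Z))\big)^2.$$

*Identifying $v^*$ is hard.* Given the sample, $v^*$ is uniform on the set $U$ of words that never appeared. Here $|U|-1$ is binomial with parameters $|V|-1$ and $(1-\rho)^n$. Any guess is therefore correct with probability at most
$$\mathbb E\frac1{|U|}\le\frac1{|V|(1-\rho)^n}\le e^{2\rho n-q/8}.$$
Success probability $3/4$ forces $n\ge q/(32\rho)$. It remains to show that each of the three guarantees identifies $v^*$.

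*Part 1.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $t_1=1/4-100\varepsilon$, define
$$h(t)=\chi\Big(\frac{t-t_1}\varepsilon\Big)+m\,\chi\Big(\frac{t-1/2}\varepsilon\Big)+\frac t{2m}.$$
At $v^*$, the objective is at most $q+5/4$.

If $\theta$ satisfies (2), the $\chi$-terms on its left side total less than $q+2$. Task $0$ contributes at least one. It follows that $R_0(\theta)<1/2+2\varepsilon$ and that at least $q$ deterministic tasks have loss below $t_1+2\varepsilon$. These tasks concern distinct coordinates, each with $\kappa|\theta_i|>98\varepsilon$. Thus $\|\theta\|\ge0.98$.

Put $e=\theta/\|\theta\|$. At most one word has $\langle v,e\rangle>0.87$, because $\|v+v'\|\le\sqrt3$ for distinct words. If $v^*$ is not such a word, the distance in $\ell_0$ is at least $0.11$ with probability at least $\rho$. Then $R_0(\theta)\ge1/2+6\varepsilon$, a contradiction. So $\theta$ identifies $v^*$.

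*Part 2.* Let $w_v$ put weight $1/2$ on task $0$ and weight $1/(2q)$ on each task $1/4-\kappa\,\mathrm{sign}(v_i)\theta_i$. Then
$$\langle w_v,R(\theta)\rangle=\tfrac12R_0(\theta)+\tfrac18-50\varepsilon\langle v,\theta\rangle.$$

For $v=v^*$, the minimum is $3/8-50\varepsilon$. Excess at most $\varepsilon$ therefore forces $\langle v,\theta\rangle\ge0.98$.

For $v\ne v^*$, that inequality makes the distance in $\ell_0$ at least $0.48$ whenever $v\in Z$. The weighted loss is then at least $3/8+7\varepsilon$, whereas $\theta=0$ attains $3/8$. So $v^*$ is the only word whose returned model has inner product at least $0.98$ with it.

*Part 3.* Put
$$G(r)=\max_{v\in V}\langle w_v,r\rangle,\qquad F_v(r)=\max\{\langle w_v,r\rangle,\ G(r)-100\varepsilon\}.$$
On every vector $R(\theta)$, the criterion $F_v$ equals $\langle w_v,\cdot\rangle$, so the argument of Part 2 applies.

Round $F_v$ to $G$ when $\sigma_j\ge800\varepsilon$, and to itself otherwise. Since $|V|\le2^q$, this scheme has $\Gamma^2\le C\varepsilon q$. $\square$
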